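# Online Optimization of Piecewise Constant Functions without Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online tuning of greedy heuristics that rank objects by a power-law score, such as $v/s^\rho$ for knapsack. The payoff is piecewise constant in $\rho$, and the efficient algorithms of Cohen-Addad and Kanade (2016) and later work require its discontinuities to be random or dispersed. We show that for these heuristics it suffices that the inputs are $b$-bit numbers. The obstacle is arithmetic: the discontinuities are ratios of logarithms, and no algorithm is known even for comparing two of them. Using methods from transcendental number theory, we obtain regret $O(b\sqrt T)$ against a worst-case adversary, in time per round polynomial in the instance size and $\log T$. The learner competes with every real parameter and chooses how near ties are rounded. We also give a learner that does not round, optimal regret for independent set, and an extension to any fixed number of parameters. All these bounds are unconditional.

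## 1 Introduction

In this paper we ask whether smoothing is needed to tune a greedy heuristic online. Consider a service that solves one knapsack instance per round by packing items in decreasing order of $v_i/s_i^\rho$. It picks $\rho\in[0,1]$ before seeing the instance, and wants to do nearly as well as the best fixed $\rho$ in hindsight. Gupta and Roughgarden (2016) introduced problems of this kind. Cohen-Addad and Kanade (2016) modelled them as online optimization of piecewise constant functions. They proved that a worst-case adversary forces linear regret. When the discontinuities are drawn from bounded densities, they achieved regret $\tilde O(\sqrt T)$ in time per round logarithmic in $T$.

Their worst-case adversary halves an interval in every round, so it eventually needs $T$-bit numbers. Suppose instead that the instances are arbitrary but their numbers have $b$ bits. There are then only $2^{O(b)}$ different heuristics, and regret $O(\sqrt{bT})$ is possible in principle. Can an *efficient* learner have no regret?

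One would like to run the algorithm of Cohen-Addad and Kanade unchanged, since its regret depends only logarithmically on the length of the optimal piece. However, two items trade places at $\rho=\ln(v_i/v_j)/\ln(s_i/s_j)$, so the length of a piece has the form
$$\frac{\ln a_2}{\ln c_2}-\frac{\ln a_1}{\ln c_1}. \tag{1}$$
That (1) vanishes only for trivial reasons is a case of the *four exponentials conjecture* (see Waldschmidt, 2022). To our knowledge there is no effective lower bound on its nonzero absolute values, and no algorithm of any running time is proved to determine its sign. So we do not know how to sort the discontinuities, or how fine a grid must be to meet every piece.

We show that the learner needs neither. Discontinuities may be extremely close together, but only a few can be, and these satisfy exact multiplicative relations. The relations leave polynomially many possibilities for the behaviour of the heuristic, and the learner can hedge over them without finding out which are real.

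### 1.1 Our Results

Let $q$ be the number of score comparisons that can arise in an instance. With *rounded play*, the learner commits to a parameter together with a rule for comparing scores whose ratio is within about $2^{-b}$ of $1$. With *exact play*, it names a real number and is told the exact payoff there, as in the earlier work. In both cases the benchmark is the best real parameter, evaluated exactly.

For one parameter and rounded play, we obtain regret $O(b\sqrt T)$ with $\mathrm{poly}(b,q,\log T)$ bit operations per round (Theorem 3.5). This removes the smoothing assumption from all three applications of Cohen-Addad and Kanade: knapsack, weighted independent set and weighted $k$-means. For independent set the regret improves to $O(\sqrt{bT})$, which is optimal for $T\ge b$ (Corollary 3.6 and Theorem 3.1).

With exact play we obtain regret $b^{O(1)}\sqrt{qT}$ within the same time bound (Theorem 3.7). A no-regret learner whose plays were both exact and efficiently executable would determine the sign of (1) in randomized polynomial time (Theorem 3.2).

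For any fixed number of parameters, we give a polynomial-time learner with rounded play and regret $O\big(\sqrt{T(b^{O(1)}+\log(qT))}\big)$ (Theorem 5.1). It rests on a representation theorem: the comparisons made by any real parameter are the signs of an integer linear form in boundedly many efficiently computable rational features (Theorem 4.4).

### 1.2 Related Work

The closest work is that of Gupta and Roughgarden (2016) and Cohen-Addad and Kanade (2016). Balcan, Dick and Vitercik (2018) weakened smoothing to *dispersion*, and Balcan, Dick and Pegden (2020) treated semi-bandit feedback. For adaptive smoothed adversaries, see Haghtalab, Roughgarden and Shetty (2021) and the data structures of Mirfakhar, Balcan and Beyhaghi (2026). These guarantees require discontinuities not to accumulate near the optimum. Our adversary may place them there in every round.

Halfspaces over an integer grid can be learned online in polynomial time (Maass and Turán, 1994), because nonzero integer determinants are not small. Our halfspaces act on logarithms, where the corresponding bound is unknown. Finiteness of a class does not by itself give an efficient online learner, under cryptographic assumptions (Blum, 1994). Etessami, Stewart and Yannakakis (2013) study the comparison of products with given *integer* exponents; our exponents are unknown reals. The way our candidates split is an instance of branching experts (Gofer et al., 2013).

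Lemmas 4.1–4.3 adapt the classical proofs of the six exponentials theorem and the Waldschmidt–Masser theorem (Waldschmidt, 1981; Masser, 1981; see Dasgupta, 2023). The stabilizer argument is the standard one for zero estimates (Philippon, 1986). Quantitative results of this type appear in Waldschmidt (2000), and the counting is related to Bombieri and Pila (1989). We claim no novelty for these methods, and prove the forms we need. Our contributions are the representation theorem and the learning algorithms.

### 1.3 Discussion

A factor $\sqrt b$ separates our upper and lower bounds for knapsack, and we do not know how to close this gap efficiently. The polynomials in our running times have large degree, so the results are not meant as practical algorithms. Finally, we use the fact that a product of near ties is a near tie. It would be interesting to know what happens for transcendental scoring rules without this group structure.

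## 2 Setting

Fix the number $d$ of parameters and let $m=d+1$. Constants may depend on $d$, and we assume $b\ge4$. The *height* of a positive rational $a/c$ in lowest terms is $\log_2\max\{a,c\}$. It is subadditive under products and unchanged by inversion. Let $G_b$ be the set of tuples $g=(g_0,\dots,g_d)$ of positive rationals of height at most $b$. Products and logarithms of tuples are taken coordinatewise, and $g^u=\prod_i g_i^{u_i}$ for $u\in\mathbb Z^m$.

For $\rho\in[0,1]^d$, an object with attributes $\xi$ has score $\xi_0\xi_1^{\rho_1}\cdots\xi_d^{\rho_d}$. Which of two objects scores higher depends only on $g=\xi/\xi'$, so we call the elements of $G_b$ *comparisons*. The *margin* and the *outcome* of $g$ are
$$M_\rho(g)=\langle(1,\rho),\ln g\rangle,\qquad h_\rho(g)=\operatorname{sgn}M_\rho(g)\in\{-1,0,1\}.$$

In round $t$ the adversary, who may use the learner's earlier plays, picks an *instance*. This is a list $Q_t$ of $q$ comparisons and a function $\phi_t:\{-1,0,1\}^q\to[0,1]$. It defines the piecewise constant function $f_t(\rho)=\phi_t(h_\rho(Q_t))$. The learner moves without seeing the instance, under one of two protocols.

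1. **Rounded play.** The learner picks a rational $\hat\rho_t$ and a polynomial-time program for a *rule* $h_t:G_b\to\{-1,0,1\}$. The rule must agree with $h_{\hat\rho_t}$ whenever $|M_{\hat\rho_t}(g)|>2^{-b}$. The payoff is $\phi_t(h_t(Q_t))$.
2. **Exact play.** The learner picks a real $x_t$, given by a formula that can be evaluated to within $2^{-p}$ in time $\mathrm{poly}(b,p)$. It receives and observes the payoff $f_t(x_t)$.

The instance is then revealed, with $\phi_t$ given as an oracle returning rationals of polynomial length. The regret is $\max_\rho\sum_{t=1}^T f_t(\rho)$ minus the learner's total payoff. The horizon $T$ is known, and time means the learner's bit operations on a random access machine. A smaller rounding tolerance is obtained by increasing $b$.

In the applications, $\phi_t$ runs the heuristic with the given outcomes. The heuristic finds the best object by scanning in index order, replacing the incumbent only if the challenger is declared strictly better. This makes sense for every vector of outcomes.

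We use two standard observations. For positive rationals, the words *independent*, *span*, *rank* and *coordinates* refer to their logarithms as vectors over $\mathbb Q$.

**Observation 2.1.** *Let $H\ge1$.*

*(a) If $\gamma\ne1$ has height at most $H$, then $2^{-H}\le|\ln\gamma|\le H$.*

*(b) Let $\gamma_1,\dots,\gamma_s$ be independent and let $\gamma$ lie in their span, all of height at most $H$. The coordinates of $\gamma$ have numerators and a common denominator of absolute value at most $s!H^s$. For fixed $s$, we can test independence and membership in a span, and compute coordinates, in time $\mathrm{poly}(H)$.*

*Proof.* For integers $a>c\ge1$ we have $1/a\le\ln(a/c)\le\ln a$, which gives (a). For (b), apply Cramer's rule to the vectors of prime exponents, whose entries are bounded by $H$. The algorithm tries each of the polynomially many relations $\gamma^{n_0}=\prod\gamma_i^{n_i}$ in exact arithmetic. ∎

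**Observation 2.2.** *Let $0<\eta\le1$ and $y_t\in[0,1]$, and let $P_t$ be real. Suppose that positive numbers $W_t$ satisfy $W_1=1$, $W_{t+1}\le W_t(1+\eta P_t)$ and $W_{T+1}\ge e^{-\Lambda}\prod_t(1+\eta y_t)$. Then $\sum_t(y_t-P_t)\le\Lambda/\eta+\eta T$.*

*Proof.* Take logarithms, and use $\ln(1+\eta P_t)\le\eta P_t$ and $\ln(1+\eta y_t)\ge\eta y_t-\eta^2$. ∎

## 3 Single-Parameter Setting

In this section $d=1$, and we write $g=(\alpha,\beta)$. We first show what no learner can achieve, and then give the algorithms and their implementation.

### 3.1 Lower Bounds for Worst-Case Adversaries

The first bound realizes the block construction of Ben-David, Pál and Shalev-Shwartz (2009) with three objects.

**Theorem 3.1.** *Under either protocol, every learner has expected regret $\Omega(\sqrt{T\min\{b,T\}})$ on some sequence of knapsack instances with three items. The same holds for weighted independent set, with score $w/\deg^\rho$, on a path with three vertices.*

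*Proof.* Take capacity $2$ and items with (value, size) equal to $(v,2),(1,1),(y,1)$, in this order, where $v\in[3/2,7/4]$ and $y\in\{1/4,1\}$. For independent set, use the same values as weights and put the first object in the middle of the path. The payoff is half the value obtained.

If the learner's rule says that the second object beats the first, the heuristic takes the last two and obtains $1+y$. Otherwise it obtains $v$, because the third object either poses the same comparison or loses by a margin of at least $\ln3$. Let $y=1$ with probability $p=(4v-5)/3\in[1/3,2/3]$, independently in each round. Then $\mathbb E[1+y]=v$, so every learner has expected payoff $v/2$.

The exact heuristic obtains $v$ precisely when $2^\rho\le v$, and obtains $1+y$ otherwise. Divide time into $k=\min\{T,b-3\}$ nearly equal blocks. Maintain an open interval of values of $2^\rho$, initially $(3/2,7/4)$. During a block let $v$ be its midpoint, and afterwards keep the half that earned more. All comparisons have height at most $k+3\le b$.

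In a block of length $\ell$, a parameter from the final interval beats the learner in expectation by $\frac38\mathbb E(\mathrm{Bin}(\ell,p)-p\ell)_+=\Omega(\sqrt\ell)$. Summing over the blocks gives $\Omega(\sqrt{kT})$. ∎

The next result explains why we distinguish two protocols.

**Theorem 3.2.** *Suppose a polynomial-time learner always outputs a polynomial-time program computing some $h_\rho$ exactly, and has expected regret $\mathrm{poly}(b,q)\,T^{1-\Omega(1)}$. Then deciding whether (1) is positive, for integers $2\le a_i\le c_i$, is in RP.*

*Proof.* In every round present the comparisons $(1/a_1,c_1)$ and $(1/a_2,c_2)$. Pay $1$ for the outcomes $(1,-1)$ and $0$ otherwise, and accept if the learner is ever paid. If (1) is not positive, no $h_\rho$ is paid. If it is positive, some $\rho$ earns $T$. For a polynomially large $T$ the learner then earns at least $T/2$ in expectation, so we accept with probability at least $1/2$. ∎

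This applies to every learner that plays rationals of polynomial length without rounding, since $h_\rho$ is then computable in polynomial time (Etessami et al., 2013, Proposition 3.7).

### 3.2 No-Regret Algorithm with Rounded Play

If $\beta=1$, the outcome of $g$ does not depend on $\rho$, and all our rules answer it exactly. Otherwise we may assume $\beta>1$, by inverting $g$ and negating the answer. Then
$$h_\rho(g)=\operatorname{sgn}(\rho-\tau(g)),\qquad \tau(g)=-\ln\alpha/\ln\beta .$$
By Observation 2.1, we can approximate the *breakpoint* $\tau(g)$ efficiently, test whether it is rational, and compute it if so. We identify comparisons that have the same *rational* breakpoint.

The algorithm uses two lemmas, proved in Section 4.

**Lemma 3.3.** *There is an integer constant $C_1\ge1$ such that every interval of length at most $2^{-C_1b^2}$ that meets $[0,1]$ contains the breakpoints of at most $C_1b^2$ distinct comparisons.*

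**Lemma 3.4.** *Given a list $K$ of comparisons, one can compute in time $\mathrm{poly}(b,|K|)$ a set $\mathcal L(K)$ of sign vectors that contains $h_\rho(K)$ for every $\rho$.*

The set $\mathcal L(K)$ may also contain vectors that no parameter produces.

Let $\delta=2^{-C_1b^2-3}$ and cut $[0,1]$ into closed *cells* of length $\delta$. Fix an efficiently computable rational $\tilde\tau(g)$ within $\delta$ of $\tau(g)$, equal to $\tau(g)$ when that is rational. Say that $g$ *touches* a cell $I$ if $\tilde\tau(g)$ is within distance $\delta$ of $I$.

A comparison touches at most four cells. The comparisons touching a cell have breakpoints in an interval of length $5\delta$, so there are at most $C_1b^2$ of them. If $g$ does not touch $I$, then $h_\rho(g)$ is constant on $I$ and can be read from $\tilde\tau(g)$.

Each cell keeps the list $K_I$ of comparisons that have touched it so far. It also keeps weighted *candidates* $e=(I,s)$, where $s\in\mathcal L(K_I)$. The rule of $e$ gives the constant outcome on comparisons that do not touch $I$, follows $s$ on $K_I$, and answers $0$ otherwise. This is a legal rounding of the left endpoint of $I$, where every touching comparison has margin at most $3\delta b\le2^{-b}$ in absolute value.

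> **Algorithm 1**
>
> **input:** $\eta\in(0,1]$
>
> **set** every $K_I$ to be empty, and give every cell one candidate, of weight $\delta$
>
> **for** $t=1,\dots,T$ **do**
> 1. Draw a candidate $e_t$ with probability proportional to its weight, and play its rule.
> 2. Observe the instance. Multiply the weight of each candidate $e$ by $1+\eta y_t(e)$, where $y_t(e)$ is the payoff of its rule.
> 3. For each cell $I$ touched by $j\ge1$ distinct new comparisons, append them to $K_I$. Replace each candidate $(I,s)$ by all $(I,s')$ such that $s'\in\mathcal L(K_I)$ extends $s$. Each receives $6^{-j}$ times the weight of $(I,s)$.

**Theorem 3.5.** *For a suitable $\eta$, Algorithm 1 has expected regret $O(b\sqrt T)$. It can be implemented in time $\mathrm{poly}(b,q,\log T)$ per round.*

*Proof.* Let $W_t$ be the total weight at the start of round $t$, let $p_t(e)$ be the probability of drawing $e$, and put $P_t=\sum_ep_t(e)y_t(e)$. A candidate has at most $3^j$ extensions, so together they receive at most half its weight. Hence $W_{t+1}\le W_t(1+\eta P_t)$.

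Let $\rho^*$ be optimal in hindsight, and let $I$ be a cell containing it. By Lemma 3.4, the *true candidate* $(I,h_{\rho^*}(K_I))$ is present in every round. Step 3 costs it a total factor of at most $6^{C_1b^2}$. Its rule earns $f_t(\rho^*)$, except possibly in the at most $C_1b^2$ rounds in which $K_I$ grows. Since $1+\eta\le2$,
$$W_{T+1}\ge\delta\,12^{-C_1b^2}\prod_t\big(1+\eta f_t(\rho^*)\big). \tag{2}$$
Observation 2.2 therefore applies with $\Lambda=O(b^2)$. Take expectations and choose $\eta$ of order $\min\{1,b/\sqrt T\}$. The running time is established in Section 3.4. ∎

**Corollary 3.6.** *If $\beta$ always lies in a known set $V$, then rounded play achieves expected regret $O(\sqrt{bT})$ in time $\mathrm{poly}(b,q,|V|,\log T)$ per round.*

*Proof.* Close $V$ under inversion, and use cells of length $\delta=2^{-3b-5}$. If $(\alpha,\beta)$ touches the cell with left endpoint $x$, then $|\alpha-\beta^{-x}|\le6b\delta$. Compute a rational within $2^{-2b-3}$ of $\beta^{-x}$. Its distance from $\alpha$ is less than $2^{-2b-1}$, so $\alpha$ is one of its continued fraction convergents. We can thus list *all* comparisons touching a cell in time $\mathrm{poly}(b,|V|)$.

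Start with this complete list as $K_I$, and share the weight $\delta$ equally among $\mathcal L(K_I)$. This need only be carried out when the cell is first touched or drawn. Step 3 never occurs. Since $|V|\le4^b$, the true candidate has initial weight $2^{-O(b)}$, and Observation 2.2 applies with $\Lambda=O(b)$. ∎

### 3.3 No-Regret Algorithm with Exact Play

We now attach a real number to each candidate $e=(I,s)$. For $I=[x,x+\delta]$, put
$$l=\max\big(\{x\}\cup\{\tau(g):s(g)\ge0\}\big),\qquad r=\min\big(\{x+\delta\}\cup\{\tau(g):s(g)\le0\}\big),$$
where $g$ ranges over $K_I$. Let $x(e)$ be the point of $I$ nearest to $(l+r)/2$. Maxima and minima can be approximated without deciding which term attains them, so $x(e)$ is a legal play.

Suppose $s=h_\rho(K_I)$ for some $\rho\in I$. Then $l\le\rho\le r$. If $l=r$, we have $x(e)=\rho$. If $l<r$, then $s$ has no zero entry and $l<x(e)<r$. In both cases $h_{x(e)}(K_I)=s$.

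Other candidates may promise a payoff that $x(e)$ does not deliver. We change Algorithm 1 in two places. In Step 1, play $x(e_t)$. After Step 2, delete $e_t$ if the payoff received differs from $y_t(e_t)$ and no new comparison touched its cell.

**Theorem 3.7.** *For a suitable $\eta$, this algorithm has expected regret $b^{O(1)}\sqrt{qT}$ with exact play. It can be implemented in time $\mathrm{poly}(b,q,\log T)$ per round.*

*Proof.* By the discussion above, the true candidate is never deleted, so (2) still holds. Call $e$ *faulty* in round $t$ if $f_t(x(e))\ne y_t(e)$. Faulty candidates lie in the at most $4q$ cells touched in that round. Each cell has $b^{O(1)}$ candidates, by Lemmas 3.3 and 3.4. So there are at most $k=qb^{O(1)}$ faulty candidates.

If $e_t$ is faulty, it is either deleted or loses at least half its weight in Step 3. Hence $W_{t+1}\le W_t(1+\eta P_t')$, where
$$P_t'=P_t-\frac{p_t(e_t)}{2\eta}\,\mathbf 1[e_t\text{ is faulty}].$$
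Given the past and the current instance,
$$\mathbb E\big[P_t'-f_t(x(e_t))\big]\le\sum_{e\text{ faulty}}\Big(p_t(e)-\frac{p_t(e)^2}{2\eta}\Big)\le\frac{k\eta}2 .$$
Applying Observation 2.2 to $P_t'$ bounds the expected regret by $O(b^2)/\eta+\eta T(1+k/2)$. Choose $\eta$ of order $\min\{1,b/\sqrt{kT}\}$. ∎

### 3.4 Running Time

We use lazy multipliers, as in the data structure of Cohen-Addad and Kanade. Consider the complete binary tree over the cells, which has depth $O(b^2)$, and store only the nodes that have been accessed. Each node has a multiplier. The weight of a candidate is its own stored factor times the multipliers on its path to the root. Each node also stores a total, equal to its multiplier times the sum of its children's totals. At a leaf, the sum is over its candidates' factors. Sampling takes one descent from the root.

In each round, the at most $4q$ touched cells are updated directly, using $b^{O(1)}$ calls to $\phi_t$ each. The other cells form at most $q+1$ runs, and within a run all rules give the same answers on $Q_t$. A run is a union of $O(b^2)$ subtrees. We update the multipliers at their roots and recompute the totals above them.

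Every multiplier and stored factor is a product of $O(T)$ positive numbers, and no subtraction occurs. Floating point numbers with $O(\log(bT))$ bits therefore make each draw accurate to $T^{-2}$ in total variation. For Corollary 3.6, $O(b+\log T)$ bits suffice. This changes the expected regret by $O(1)$, and gives all three time bounds.

## 4 The Structure of Near Ties

We return to general $d$. The idea is that all near ties of bounded height lie on one algebraic hypersurface of low degree. Products of near ties are again near ties, so the hypersurface contains many translates of a subvariety. This forces some monomial $g^u$ to take few values on near ties. We can then replace $\ln g^u$ by its exact coordinates in a small basis, which removes one logarithm from the problem.

### 4.1 Counting Near Ties

The first two lemmas hold for tuples of any length $m\ge1$.

**Lemma 4.1.** *Let $H\ge1$ be an integer and let $\theta\in\mathbb R^m$ satisfy $\|\theta\|_\infty=1$. Put $D=8(16mH)^{m-1}$ and $U=2mDH=(16mH)^m$. Some nonzero polynomial $F$, of degree less than $D$ in each variable, vanishes at every $g\in G_H$ with $|\langle\theta,\ln g\rangle|\le e^{-6U}$.*

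*Proof.* After permuting coordinates and changing the sign of $\theta$, assume $\theta_0=1$. Put $n=8U$. Then $U\ge16$ and $D^m=8n^{m-1}\le e^U$. For $a\in\{0,\dots,D-1\}^m$, define polynomials in $y=(y_1,\dots,y_{m-1})$ by
$$\ell_a(y)=H\sum_{i\ge1}(a_i-a_0\theta_i)y_i,\qquad p_a=\sum_{j<n}\ell_a^j/j! .$$
The absolute values of the coefficients of $\ell_a$ sum to at most $U$. So the coefficients of $p_a$ are bounded by $e^U$, and for $\|y\|_\infty\le1$,
$$|e^{\ell_a(y)}-p_a(y)|\le e^UU^n/n!\le e^U(e/8)^{8U}\le e^{-7U}.$$

There are at least $e^{UD^m}=e^{8Un^{m-1}}$ integer vectors $(\kappa_a)$ with entries in $[0,e^U]$. The sums $\sum\kappa_ap_a$ are supported on a common set of at most $n^{m-1}$ monomials, with coefficients in $[-e^{3U},e^{3U}]$. Cover this range by at most $e^{7U}$ intervals of length $e^{-3U}$. By the pigeonhole principle, two vectors give the same interval for every coefficient. Their difference $\kappa\ne0$ satisfies $\sum|\kappa_a|\le e^{2U}$ and
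$$\Big|\sum\kappa_ap_a(y)\Big|\le n^{m-1}e^{-3U}\le e^{-2U}\qquad(\|y\|_\infty\le1).$$

Let $F(x)=\sum\kappa_ax^a$. For $g$ as in the statement, put $y_i=(\ln g_i)/H$ and $\varepsilon=\langle\theta,\ln g\rangle$. Then $g^a=e^{\ell_a(y)+a_0\varepsilon}$, which is within $2De^{-5U}\le e^{-4U}$ of $e^{\ell_a(y)}$. Therefore
$$|F(g)|\le e^{-2U}+e^{2U}(e^{-7U}+e^{-4U})<e^{-U}.$$
But $F(g)$ is a rational with denominator at most $2^{mDH}<e^U$. Hence $F(g)=0$. ∎

We use Bézout's inequality in the following form (Heintz and Schnorr, 1980): the common zero set in $\mathbb C^m$ of any family of polynomials of degree at most $\Delta$ has at most $\Delta^m$ irreducible components.

**Lemma 4.2.** *There is a constant $C$ with the following property. For $H$ and $\theta$ as above, let*
$$S=\{g\in G_H:|\langle\theta,\ln g\rangle|\le2^{-CH^m}\}.$$
*There is a nonzero $u\in\mathbb Z^m$, with $\|u\|_1\le CH^{m-1}$ and $\operatorname{supp}u\subseteq\operatorname{supp}\theta$, such that $g^u$ takes at most $CH^{m^2-m}$ values on $S$.*

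*Proof.* Discard the coordinates where $\theta$ vanishes. This only improves the exponents, so we may assume that $\theta$ has full support. Let $S^j$ be the set of products of $j$ elements of $S$, and note that $S$ contains $\mathbf 1=(1,\dots,1)$. For large $C$, Lemma 4.1 with height $mH$ gives $F=\sum\kappa_ax^a$ vanishing on $S^m$, with $D=O(H^{m-1})$. Define
$$X_j=\{x\in(\mathbb C^\times)^m:F(gx)=0\text{ for all }g\in S^j\}.$$
Then $X_0\supseteq X_1\supseteq\dots\supseteq X_m\ni\mathbf 1$ and $\dim X_0\le m-1$. So $\dim X_j=\dim X_{j+1}$ for some $j<m$.

Let $Y$ be an irreducible component of $X_{j+1}$ of largest dimension. For $g\in S$, the translate $gY$ lies in $X_j$ and has the same dimension as $X_j$, so it is a component of $X_j$. By Bézout's inequality there are at most $(mD)^m$ distinct translates $gY$ with $g\in S$.

Let $\Gamma=\{z\in(\mathbb C^\times)^m:zY=Y\}$ and fix $x\in Y$. Since $Y\subseteq X_0$, we have $\sum_a\kappa_ax^az^a=0$ for every $z\in\Gamma$. Distinct characters of a group are linearly independent, so two different monomials $z^a$ and $z^{a'}$ agree on $\Gamma$. Put $u=a-a'$, so that $\|u\|_1\le mD$. If $gY=g'Y$, then $g/g'\in\Gamma$, and hence $g^u=g'^u$. Thus $g^u$ takes at most $(mD)^m$ values on $S$. ∎

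*Proof of Lemma 3.3.* Choose $\rho\in[0,1]$ in the interval. The comparisons in question satisfy $|M_\rho(g)|\le\varepsilon$, where $\varepsilon=b2^{-C_1b^2}$. Take $C_1$ large in terms of $C$. Lemma 4.2, with $\theta=(1,\rho)$ and $H=b$, gives $u\ne0$ such that $\|u\|_1\le Cb$ and $g^u$ takes at most $Cb^2$ values on these comparisons. If $g\mapsto g^u$ is injective on them, we are done.

Otherwise the quotient $g'=(\alpha',\beta')\ne\mathbf 1$ of two of them has height at most $2b$, with $g'^u=1$ and $|M_\rho(g')|\le2\varepsilon$. Observation 2.1(a) rules out $\beta'=1$, so $|\ln\beta'|\ge2^{-2b}$. Apply the identity
$$\ln g^u=u_0M_\rho(g)+(u_1-u_0\rho)\ln\beta$$
to $g'$. It gives $|u_1-u_0\rho|\le2^{2b+1}Cb\varepsilon<1$, and in particular $u_0\ne0$.

For any of our comparisons $g$, the same identity now gives
$$|\ln g^u|\le Cb\varepsilon(1+b2^{2b+1})<2^{-Cb^2}.$$
Since $g^u$ has height at most $Cb^2$, it equals $1$. So all these comparisons have the rational breakpoint $u_1/u_0$, and they count as one. ∎

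We next turn the bound on the number of values into a bound on rank. We allow extra rational coordinates so that the result can be iterated.

**Lemma 4.3.** *For each $r\ge0$ there is a constant $c_r$ with the following property. Let $A\ge b$ and $S\subseteq G_b$, and let $\chi:S\to\mathbb Q^r$ have numerators and denominators bounded by $A$. Suppose that $\psi\in\mathbb R^r$ and $\theta\in\mathbb R^m\setminus\{0\}$ satisfy*
$$|\langle\psi,\chi(g)\rangle+\langle\theta,\ln g\rangle|\le2^{-A^{c_r}}\|\theta\|_\infty\qquad(g\in S).$$
*Then there is a nonzero $u\in\mathbb Z^m$, with $\|u\|_1\le A^{c_r}$ and $\operatorname{supp}u\subseteq\operatorname{supp}\theta$, such that $\{g^u:g\in S\}$ has rank less than $r+m^2$.*

*Proof.* Scale so that $\|\theta\|_\infty=1$, and put $k=r+m^2$. By Cramer's rule, any $k$ values of $\chi$ satisfy $m^2$ linearly independent integer relations, each of $\ell_1$-norm at most an integer $A_1=A^{O(1)}$. Choose an integer $N=A^{O(1)}$ so large that $H=m^2NA_1b$ satisfies $N^{m^2}>CH^{m^2-m}$. Let $u$ be given by Lemma 4.2 for this $H$.

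Suppose that $g^{(1)},\dots,g^{(k)}\in S$ have independent $u$-th powers. Combine the $m^2$ relations among the $\chi(g^{(i)})$ with coefficients in $\{0,\dots,N-1\}$. This gives $N^{m^2}$ distinct vectors $n\in\mathbb Z^k$ with $\sum n_i\chi(g^{(i)})=0$ and $\|n\|_1\le H/b$.

Each product $g=\prod(g^{(i)})^{n_i}$ lies in $G_H$. The terms involving $\psi$ cancel, so for large $c_r$,
$$|\langle\theta,\ln g\rangle|\le H2^{-A^{c_r}}\le2^{-CH^m}.$$
By independence, these $N^{m^2}$ products have distinct $u$-th powers. This contradicts Lemma 4.2. ∎

### 4.2 An Efficient Representation

Let $c\ge2$ be an integer constant, chosen in the proof below. Fix a polynomial-time computable $\lambda(g)\in\mathbb Q^m$ with $\|\lambda(g)-\ln g\|_1\le2^{-b^c}$.

A *frame* $\Phi$ is a sequence $(u_1,B_1),\dots,(u_J,B_J)$ with $J\le m$. Here $u_j\in\mathbb Z^m$ has $\|u_j\|_1\le b^c$, and $B_j$ is a list of at most $c$ comparisons whose $u_j$-th powers are independent. We write $B_j^{u_j}$ for the list of these powers. A frame assigns the following data to a comparison $g$.

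- Its *level* is the largest $j\le J$ such that $g^{u_i}$ lies in the span of $B_i^{u_i}$ for all $i\le j$.
- For $i\le j$, the vector $\chi_i(g)\in\mathbb Q^c$ holds the coordinates of $g^{u_i}$ in that basis, padded with zeros.
- Its *feature vector* $z_\Phi(g)$ has blocks numbered $0,\dots,m$. The block whose number is the level $j$ equals $(\chi_1(g),\dots,\chi_j(g),\lambda(g))$. All other blocks are zero.

The feature vectors lie in $\mathbb Q^R$ for a constant $R$. By Observation 2.1 they can be computed in time $\mathrm{poly}(b)$. If the lists $B_j$ are subsequences of a given sequence, let $\Phi|_p$ be the frame obtained by removing the members that come after position $p$.

**Theorem 4.4.** *For every $\rho\in[0,1]^d$ and every sequence $g^{(1)},\dots,g^{(n)}$ in $G_b$, there are a frame $\Phi$, whose lists are subsequences, and a vector $w\in\mathbb Z^R$ with $\|w\|_\infty\le2^{b^{O(1)}}$, such that*
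$$h_\rho(g^{(i)})=\operatorname{sgn}\langle w,z_{\Phi|_p}(g^{(i)})\rangle\qquad\text{for all }i\le p\le n. \tag{3}$$

*Proof.* We build the frame in stages. After stage $j$ we have its first $j$ pairs, real vectors $\psi_1,\dots,\psi_j$, and a vector $\theta^j\in\mathbb R^m$ with at most $m-j$ nonzero entries. Every $g$ of level at least $j$ will satisfy
$$M_\rho(g)=\sum_{i\le j}\langle\psi_i,\chi_i(g)\rangle+\langle\theta^j,\ln g\rangle. \tag{4}$$
Start with $\theta^0=(1,\rho)$. If $\theta^j=0$, stop and put $J=j$.

Otherwise let $r=|B_1|+\dots+|B_j|$. By Observation 2.1, the numerators and denominators of $\chi_1,\dots,\chi_j$ are bounded by some $A$ with $b\le A\le b^{O(1)}$. Let $S_{j+1}$ consist of the members of the sequence that have level at least $j$ and satisfy
$$|M_\rho(g)|\le2^{-A^{c_r}}\|\theta^j\|_\infty. \tag{5}$$
By (4), Lemma 4.3 applies to $S_{j+1}$, with the padding omitted. Let $u_{j+1}$ be the vector it provides. Go through $S_{j+1}$ in order, adding a comparison to $B_{j+1}$ whenever its $u_{j+1}$-th power lies outside the span of the powers already chosen. Then $|B_{j+1}|<r+m^2$.

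The support of $u_{j+1}$ lies in that of $\theta^j$. So for a suitable real $\nu$, the vector $\theta^{j+1}=\theta^j-\nu u_{j+1}$ has strictly smaller support. Put $\psi_{j+1}=(\nu\ln\gamma^{u_{j+1}})_{\gamma\in B_{j+1}}$, padded with zeros. If $g$ has level at least $j+1$, then
$$\nu\langle u_{j+1},\ln g\rangle=\langle\psi_{j+1},\chi_{j+1}(g)\rangle,$$
so (4) is preserved.

There are at most $m$ stages, and the bounds at each stage depend only on those at earlier stages. Hence one constant $c$ satisfies $c\ge r+m^2$ and $b^c\ge A^{c_r}$ throughout.

We first prove (3) for the real vector $w$ whose block $j\le J$ is $(\psi_1,\dots,\psi_j,\theta^j)$, with any remaining blocks zero. Let $g=g^{(i)}$ have level $j$ in $\Phi|_p$, where $p\ge i$. Its level in $\Phi$ is at least $j$, and its coordinates $\chi_1,\dots,\chi_j$ are the same in both frames. By (4),
$$\big|\langle w,z_{\Phi|_p}(g)\rangle-M_\rho(g)\big|\le2^{-b^c}\|\theta^j\|_\infty .$$
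If $j=J$, the right side is zero. If $j<J$, then $g\notin S_{j+1}$. Indeed, otherwise $g^{u_{j+1}}$ would be spanned by the powers chosen up to position $i$, and the level of $g$ in $\Phi|_p$ would exceed $j$. So (5) fails, and the error is smaller than $|M_\rho(g)|$. In both cases the signs agree.

Finally, scale each feature vector to an integer vector $z$ with $b^{O(1)}$ bits. Up to scaling $w$, condition (3) is a system of constraints $\langle w,z\rangle\ge1$, $\langle w,z\rangle\le-1$ or $\langle w,z\rangle=0$, which we have shown to be feasible. A minimal face of its solution set is an affine space defined by at most $R$ of the constraints, taken as equations. Cramer's rule gives a rational point of that face with $b^{O(1)}$ bits. Clearing denominators gives $w$. ∎

*Proof of Lemma 3.4.* There are $\mathrm{poly}(b,|K|)$ frames whose lists come from $K$. For each one, the hyperplanes $\langle w,z_\Phi(g)\rangle=0$, for $g\in K$, cut $\mathbb R^R$ into $O((|K|+1)^R)$ faces. We list their sign vectors by inserting the hyperplanes one at a time and testing each extension by linear programming. Let $\mathcal L(K)$ be the union over all frames. By Theorem 4.4 with $p=n$, it contains every $h_\rho(K)$. ∎

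## 5 Multi-Parameter Setting

With several parameters, a tiny cell can meet exponentially many distinct boundaries, so we hedge directly over the representations of Theorem 4.4. We use the theorem of Barvinok (1994): in fixed dimension, the integer points of a rational polytope can be counted in polynomial time.

Fix a dyadic grid in $[0,1]^d$ whose step is the largest power of two not exceeding $2^{-b-2}/(db)$. An *expert* consists of

- a grid point $\hat\rho$;
- vectors $u_1,\dots,u_J$ and $w$, within the bounds of Section 4.2;
- for each $j\le J$, at most $c$ positions in the concatenation of $Q_1,\dots,Q_T$.

In round $t$, the expert forms a frame $\Phi_t$ from those of its positions that have already been revealed. Given $g$, it computes $\mu=\langle(1,\hat\rho),\lambda(g)\rangle$. If $|\mu|>2^{-b-1}$, it answers $\operatorname{sgn}\mu$. Otherwise it answers $\operatorname{sgn}\langle w,z_{\Phi_t}(g)\rangle$, or $0$ if its lists do not form a frame. Since $|\mu-M_{\hat\rho}(g)|\le2^{-b-2}$, this rule is a legal rounding of $\hat\rho$.

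> **Algorithm 2**
>
> **input:** $\eta\in(0,1]$
>
> **set** equal weights on the experts, with total $1$
>
> **for** $t=1,\dots,T$ **do**
> 1. Draw an expert with probability proportional to its weight, and play its rule.
> 2. Observe the instance. Multiply the weight of each expert by $1+\eta y$, where $y$ is the payoff of its rule.

**Theorem 5.1.** *For every fixed $d$ and a suitable $\eta$, Algorithm 2 has expected regret*
$$O\Big(\sqrt{T\big(b^{O(1)}+\log(qT)\big)}\Big).$$
*It can be implemented in time $\mathrm{poly}(b,q,T)$.*

*Proof.* Apply Theorem 4.4 to the optimal $\rho^*$ and the concatenation of the $Q_t$. Consider the expert given by the resulting $\Phi$ and $w$, together with the grid point nearest to $\rho^*$. It has $|\mu-M_{\rho^*}(g)|\le2^{-b-1}$, so its first kind of answer always equals $h_{\rho^*}(g)$.

In all but at most $mc$ rounds, none of its positions lies in $Q_t$. In such a round $\Phi_t=\Phi|_{tq}$, so by (3) its second kind of answer is also correct on $Q_t$, and it earns $f_t(\rho^*)$. The logarithm of the number of experts is $b^{O(1)}+O(\log(qT))$, and the exceptional rounds add at most $mc\ln2$ to $\Lambda$. Observation 2.2 gives the regret bound, with $\eta$ a power of two of order $\min\{1,\sqrt{\Lambda/T}\}$.

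For the running time, enumerate the polynomially many choices of the $u_j$ and the positions. Once these are fixed, an expert's past answers depend only on the signs of at most $3qT$ known rational affine forms in $(\hat\rho,w)$. The dimension is constant, so there are polynomially many faces, and we list them as in Lemma 3.4.

All experts in a face have the same weight, which is a rational of polynomial length. Rescale the grid, clear denominators, and replace each strict inequality between integers by a weak one. The experts in the face are then the integer points of a rational polytope, and Barvinok's algorithm counts them. We draw a face in proportion to its total weight. We then draw a uniform point in it by repeatedly halving coordinate ranges and counting again. ∎

The running time cannot be polynomial in $d$ in this oracle model. Comparisons that test each $\rho_i$ against $1/2$ realize $2^d$ sign vectors without zeros, and $\phi_t$ may reward a single hidden one.

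## 6 Applications

We apply the results to the three families considered by Cohen-Addad and Kanade. An instance has $n$ objects, its data are positive rationals with $b_0$ bits, and payoffs are scaled to $[0,1]$. We may take $b=O(b_0+\log n)$. The list $Q_t$ contains all quotients of attribute vectors that can occur during a run.

*Knapsack.* The score $v_i/s_i^\rho$ has attributes $(v_i,1/s_i)$, and $q\le n^2$. Theorem 3.5 gives regret $O(b\sqrt T)$. For a fixed number of capacity constraints and scores $v_i/\prod_js_{ij}^{\rho_j}$, Theorem 5.1 applies.

*Maximum weighted independent set.* The adaptive heuristic uses attributes $(w_i,1/\deg i)$, where the degree is taken in the remaining graph and isolated vertices are added at once. Here $q\le n^4$, and $\beta$ is a ratio of two integers in $\{1,\dots,n\}$. Corollary 3.6 gives regret $O(\sqrt{bT})$. This matches Theorem 3.1 when $\log n\le b_0\le T$.

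*Weighted $k$-means.* The heuristic compares quantities $w_p/\mathrm{dist}(p,i)^{1/\rho}$. For $\rho>0$, raising them to the power $\rho$ gives scores with attributes $(1/\mathrm{dist}(p,i),w_p)$, and $q\le n^4$. Theorem 3.5 gives regret $O(b\sqrt T)$.

For each of these single-parameter families, exact play has regret $\mathrm{poly}(n,b_0)\sqrt T$. Under both protocols the learner takes time $\mathrm{poly}(n,b_0,\log T)$ per round, on every sequence of instances.
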